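# On computing higher-order $U$-statistics accurately, and the need for subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A $U$-statistic with a product kernel can be computed exactly in $O(n^{M+1})$ operations by expanding it into $V$-statistics, where $M$ is the largest treewidth among certain quotients of the kernel's graph. The expansion has alternating signs, and in floating-point arithmetic it can lose every digit even for a positive kernel. This paper asks whether the speed can be had without the loss. First, we show that when the graph is chordal, zeroing tensor entries splits the statistic into a bounded number of pieces whose total cancellation is bounded independently of the sample size and the data. This gives the accuracy of direct summation at cost $O(n^{M+1})$. Second, we show that such splittings always exist only if the graph is chordal. Third, we show that subtraction cannot be avoided altogether: one chordal statistic can be computed accurately in $O(n^6)$ operations, while every subtraction-free circuit for it has size $\Omega(n^{13/2})$. As an application, the heaviest $k$-edge paths in a real-weighted graph can be counted in time $n^{0.174k+o(k)}$, improving on $n^{k/2+O(1)}$.

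## 1 Introduction

Higher-order $U$-statistics arise in causal inference, dependence testing and network analysis. A statistic of order $m$ on $n$ observations has about $n^m$ terms, so direct summation is rarely affordable. Chen, Liu and Zhang (2025) treat kernels that are products of low-order factors. They write the statistic as a signed combination of $V$-statistics and evaluate each by Einstein summation (Einsum). The cost is $O(n^{M+1})$ floating-point operations, and $M$ is often far smaller than $m$.

That algorithm is exact only in exact arithmetic. Its $V$-statistics include tuples that repeat an observation. These terms must cancel, and they can be arbitrarily larger than the answer.

**Example 1.** Take $m\ge3$ and the path kernel $\prod_{j<m}T(x_j,x_{j+1})$, where $T(i,j)=\exp(-\|X_i-X_j\|^2/h)$ for $i\neq j$ and $T(i,i)=0$. Suppose the two smallest pairwise distances satisfy $d_1<d_2$. Walking back and forth on the closest pair contributes $e^{-(m-1)d_1^2/h}$ to the $V$-statistic. The $U$-statistic is at most $n^me^{-(d_1^2+(m-2)d_2^2)/h}$. The ratio grows exponentially in $1/h$, so at any fixed precision a single rounding can exceed the answer. Direct summation has no such problem, because all its terms are positive.

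The sparsification trick of Chen, Liu and Zhang removes some of the unwanted terms by setting diagonal tensor entries to zero. It has already been applied in Example 1. We ask how much further this idea goes. *Can zeroing entries remove all harmful cancellation without raising the exponent?*

### Main contributions

- **Accuracy at the same exponent.** For chordal graphs the answer is yes, provided a bounded number of differently masked copies of the tensors may be used (Theorem 1). The resulting algorithm costs $O(n^{M+1})$ and satisfies the error bound of direct summation up to a constant factor (Theorem 2). All the applications of Chen, Liu and Zhang have chordal graphs.
- **Chordality is the exact condition for masking.** For every other graph, some inputs require $\Omega(\sqrt n)$ copies (Theorem 3).
- **Subtraction is necessary.** Even for a chordal graph, subtraction-free evaluation can cost a factor $\sqrt n$ more than accurate evaluation (Theorem 4).

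### Related Literature

#### Exact and approximate counting

The expansion into $V$-statistics goes back to Lovász (1967). Curticapean, Dell and Marx (2017) used it to count subgraphs in time $O(n^{M+1})$. Color-coding (Alon, Yuster and Zwick, 1995) and its counting versions (Alon and Gutner, 2009) avoid cancellation, but their cost is polynomial in the reciprocal of the relative error. Liu et al. (2026) stabilize higher-order influence functions by changing the estimator, whereas here the statistic is fixed.

#### Subtraction-free computation

The closest earlier work is by Kaski, Koivisto and Korhonen (2012). They showed that, for fixed set sizes, subtraction saves at most a logarithmic factor in summing over pairs of disjoint sets. They deduced an $n^{k/2+O(1)}$ algorithm for counting heaviest $k$-edge paths, which is the best earlier bound we know of.

Komarath, Pandey and Rahul (2020) showed that treewidth gives the exact subtraction-free exponent of homomorphism polynomials, the analogues of $V$-statistics. Theorem 4 shows that $M$ does not play this role for $U$-statistics. Its proof combines parse trees (Jerrum and Snir, 1982) with a low-rank-plus-sparse argument in the spirit of Valiant (1977).

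#### Representative families

The witness sets used below are the representative families of Monien (1985); see also Fomin et al. (2016). Our notion of domination is related to the representative weight functions of Lokshtanov, Saurabh and Zehavi (2021). Those methods compress the partial solutions and yield an optimum or an approximate count. Here every solution is kept, and the grouping of solutions must be expressible by local masks.

### Notation and organization

We write $[n]=\{1,\dots,n\}$. For a tuple $x$, $x[A]$ is its restriction to the indices in $A$, and $\mathsf{set}(x)$ is its set of entries. A tuple is *injective* if its entries are distinct. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the signature defined below, but never on $n$ or the data.

Section 2 gives the background, Section 3 the results, and Section 4 the applications. Section 5 concludes. The longer proofs are in Appendices A–C.

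## 2 Preliminaries

### 2.1 $U$/$V$-Statistics and Their Graphs

A *signature* $\mathcal A=(A_1,\dots,A_K)$ is a list of injective tuples that together cover $[m]$. For $n\ge m$ and tensors $T_k:[n]^{|A_k|}\to\mathbb R$, put
$$T(x)=\prod_{k=1}^K T_k(x[A_k]),\qquad w(x)=|T(x)|,\qquad x\in[n]^m,$$
$$\mathbb U=\sum_{x\text{ injective}}T(x),\qquad \mathbb U^+=\sum_{x\text{ injective}}w(x).$$
For a set $P$ of tuples, $w(P)$ is its total weight. Entries of $T_k$ with a repeated argument affect neither $\mathbb U$ nor $\mathbb U^+$, so we take them to be zero.

The *decomposition graph* $G$ has vertex set $[m]$ and joins two indices when some $A_k$ contains both. Let $\Pi^G$ be the set of partitions of $[m]$ into independent sets of $G$. Let $G/\pi$ be the graph obtained by merging each block of $\pi$ into one vertex, and put
$$M=M(G)=\max_{\pi\in\Pi^G}\operatorname{tw}(G/\pi).$$
Write $\mathbb V_\pi$ for the sum of $T(x)$ over all $x$ that are constant on each block of $\pi$. Chen, Liu and Zhang (2025, Section 3) prove that
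$$\mathbb U=\sum_{\pi\in\Pi^G}\mu_\pi\mathbb V_\pi,\qquad \mu_\pi=(-1)^{m-|\pi|}\prod_{B\in\pi}(|B|-1)!. \tag{1}$$
They also show that Einsum, summing out one block at a time, evaluates $\mathbb V_\pi$ in $O(n^{\operatorname{tw}(G/\pi)+1})$ additions and multiplications. Counting permutations by their cycles gives $\sum_\pi|\mu_\pi|\le m!$.

### 2.2 Floating-Point Arithmetic and Circuits

We use the standard model (Higham, 2002). Each arithmetic operation has relative error at most $\varepsilon$, comparisons are exact, and there is no overflow or underflow. Long sums are evaluated pairwise, so each summand of an $N$-term sum is rounded at most $\lceil\log_2N\rceil$ times. When $\varepsilon\log n$ is small, direct summation has error $O(\varepsilon\log n)\,\mathbb U^+$. This is our benchmark.

A *subtraction-free circuit* has binary addition and multiplication gates. Its inputs are tensor entries and nonnegative real constants. Its size is the number of gates.

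### 2.3 Concepts from Graph Theory

A graph is *chordal* if it has no induced cycle of length at least four. Equivalently, its vertices can be ordered so that the later neighbors of each vertex form a clique (Fulkerson and Gross, 1965). Forests and complete graphs are chordal.

*Eliminating* a vertex means joining its neighbors to each other and then deleting it. The treewidth is the least $d$ such that all vertices can be eliminated in some order, each with degree at most $d$ at its turn. Every clique has at most $\operatorname{tw}(G)+1$ vertices. A graph with at most six vertices, or a non-complete graph with seven, has treewidth at most five.

## 3 A New Algorithm for Computing $U$-Statistics Accurately

### 3.1 Splitting a Kernel into Cells

**Definition 1.** A *mask* is a $\{0,1\}$-valued tensor indexed by a clique of $G$. A *cell* is a subset of $[n]^m$ whose indicator is a product of masks. A *$c$-splitting* is a list of pairwise disjoint cells $\Omega_1,\dots,\Omega_R$ that cover every injective $x$ with $T(x)\neq0$ and satisfy
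$$\sum_{j=1}^R w(\Omega_j)\le c\,\mathbb U^+.$$

Restricting the kernel to a cell adds factors on cliques only, so it changes neither $G$ nor $M$. The inequality limits the weight of the non-injective tuples that remain.

**Example 1 (continued).** Let $m=3$, and let $\nu(j)$ be a nearest neighbor of observation $j$. Split the tuples into four cells according to whether $x_1=\nu(x_2)$ and whether $x_3=\nu(x_2)$. The cell in which both hold has no injective tuple, so we drop it. The remaining non-injective tuples have total weight
$$\sum_j\sum_{i\ne\nu(j)}T(j,i)^2\le\sum_j\sum_{i\neq\nu(j)}T(j,i)\,T(j,\nu(j))\le\tfrac12\mathbb U.$$
So three cells give a $3/2$-splitting for every bandwidth.

On a longer path, two colliding indices may be far apart, while each mask sees only one edge. Bounded splittings exist nonetheless.

**Theorem 1.** *Let $G$ be chordal and put $C_m=8^m(3m^3)^{m^2}$. All tensors with signature $\mathcal A$ admit a $C_m$-splitting with at most $C_m$ cells. A deterministic algorithm finds its masks in $O(n^{\operatorname{tw}(G)+1})$ operations.*

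*The only real arithmetic in the algorithm is addition and multiplication of nonnegative numbers. The conclusion still holds if each such quantity is computed only to within a factor of two. In particular, it holds in floating point when $\varepsilon\log n$ is below a constant depending on $\mathcal A$.*

The proof is in Appendix A.

### 3.2 The Algorithm and Its Rounding Error

**Algorithm 1.**

1. Compute the splitting $\Omega_1,\dots,\Omega_R$ of Theorem 1.
2. For each $j$ and each $\pi\in\Pi^G$, append the masks of $\Omega_j$ to the tensors and evaluate the resulting statistic $\mathbb V_{\pi,j}$ by Einsum.
3. Return $\widehat{\mathbb U}=\sum_j\sum_\pi\mu_\pi\mathbb V_{\pi,j}$.

**Theorem 2.** *Let $G$ be chordal. Algorithm 1 uses $O(n^{M+1})$ operations and returns $\mathbb U$ in exact arithmetic. In floating point, with $\varepsilon\log n$ below a constant depending on $\mathcal A$,*
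$$|\widehat{\mathbb U}-\mathbb U|\le O(\varepsilon\log n)\,\mathbb U^+.$$
*In particular, for nonnegative kernels the relative error is $O(\varepsilon\log n)$, whatever the range of the entries.*

*Proof.* Apply (1) to each masked kernel and sum over $j$. This gives $\mathbb U$, since every nonzero injective term lies in exactly one cell. The cost bound follows because $R\le C_m$, the masks leave $G$ unchanged, and $\operatorname{tw}(G)\le M$.

Now expand steps 2 and 3 into the terms $\mu_\pi T(x)$ with $x\in\Omega_j$. Each term passes through $O(1)$ multiplications, at most $m$ pairwise sums of length $n$, and a final sum of bounded length. It is therefore multiplied by $d=O(\log n)$ factors $1+\delta$ with $|\delta|\le\varepsilon$. If $d\varepsilon\le1/2$, the total error is at most
$$2d\varepsilon\sum_\pi|\mu_\pi|\sum_jw(\Omega_j)\le 2d\varepsilon\,m!\,C_m\,\mathbb U^+.\qquad\square$$

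**Remark 1.** For general $G$, add constant factors until the graph is a chordal supergraph $H$. Theorem 2 then applies with exponent $M(H)+1$. If deleting $d$ vertices makes $G$ chordal, joining those vertices to everything gives a chordal $H$ with $M(H)\le M(G)+d$. Cycles, for example, cost at most one extra factor of $n$.

### 3.3 The Roles of Chordality and Subtraction

Theorem 1 fails for every graph that it does not cover.

**Theorem 3.** *Suppose $G$ is not chordal. For all large $n$ and every $c$, there are nonnegative tensors for which every $c$-splitting has $\Omega(\sqrt n)$ cells. The implied constant does not depend on $c$.*

The proof is in Appendix B.

Algorithm 1 compares entries and still subtracts. One might hope instead to rewrite (1) once and for all without signs, at the same exponent. This is impossible in general. Take ten indices $a_1,a_2,b_1,b_2,p,q,u,u',v,v'$ and the signature
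$$\begin{gathered}A_1=(a_1,a_2,p,u),\qquad A_2=(b_1,b_2,p,v),\qquad A_3=(a_1,a_2,b_1,b_2,q),\\ A_4=(u,u'),\qquad A_5=(v,v').\end{gathered}\tag{2}$$

**Theorem 4.** *The graph of (2) is chordal and has $M=5$, so Algorithm 1 evaluates its $U$-statistic accurately in $O(n^6)$ operations. Every subtraction-free circuit computing this statistic, as a polynomial in the tensor entries, has size $\Omega(n^{13/2})$.*

The proof is in Appendix C. The lower bound needs no complexity assumption.

## 4 Examples

### 4.1 Application 1: Influence Functions and Dependence Measures

Higher-order influence function estimators (Robins et al., 2008) are linear combinations of $U$-statistics whose graphs are paths. Chen, Liu and Zhang show that $M\le2$ up to order seven. Each of these path statistics can therefore be evaluated in $O(n^3)$ operations with the error bound of direct summation.

The four terms of their formula for distance covariance have forests as graphs and nonnegative factors. Each is thus obtained with small relative error. In both cases, Theorem 2 controls the cancellation introduced by (1). Cancellation already present in the definition of the estimator remains.

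### 4.2 Application 2: Heaviest Motifs in Networks

**Corollary 1.** *Let $G$ be a fixed chordal graph with $k$ edges and no isolated vertices, such as a path or a tree. In an $n$-vertex graph with real edge weights, the maximum-weight copies of $G$ can be counted in*
$$O(n^{M(G)+1})\le n^{0.174k+o(k)}$$
*steps. Each step adds or compares weights, or operates on $O(\log n)$-bit integers.*

*Proof.* Use one factor for each edge of $G$. Its entry is $t^{\omega}$ at a host edge of weight $\omega$, and zero at a non-edge. Every numerical quantity in Theorem 1 is then a finite sum of powers of $t$ with nonnegative integer coefficients. Store only its leading term. The leading terms of sums and products are determined by those of the operands.

For all large $t$, these leading terms are within a factor of two of the true values, and they compare first by exponent and then by coefficient. One run on leading terms therefore produces cells that form a $C_m$-splitting for all large $t$.

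If there is no copy of $G$, all cells have weight zero. Otherwise let $\omega^*$ be the maximum weight of a copy. Since $\sum_jw(\Omega_j)\le C_m\mathbb U$, no tuple in any cell has exponent above $\omega^*$. Thus $\omega^*$ is the largest leading exponent among the $\mathbb V_{\pi,j}$, and the coefficient of $t^{\omega^*}$ in each can be read from its leading term. Combine these integers as in step 3 of Algorithm 1 and divide by $|\operatorname{Aut}(G)|$.

Finally, every quotient of $G$ has at most $k$ edges, and hence treewidth at most $0.174k+o(k)$ (Scott and Sorkin, 2007, Corollary 21). $\square$

Endpoints of a path can be prescribed by unary factors, so this covers the problem studied by Kaski, Koivisto and Korhonen.

## 5 Concluding Remarks

For chordal kernels, the cancellation in (1) can be made harmless without changing the exponent, although it cannot always be eliminated. The constant $C_m$ has not been optimized and is too large for a literal implementation. The results are asymptotic in $n$, and no experiments are reported.

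Two questions remain open. Theorem 3 rules out bounded splittings for non-chordal graphs, but some other accurate algorithm might still reach the exponent $M+1$ there. It is also unknown how far the subtraction-free exponent can exceed $M+1$.

## References

- Alon, N. and Gutner, S. (2009). Balanced hashing, color coding and approximate counting. *IWPEC*.
- Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *J. ACM* 42.
- Chen, X., Liu, L. and Zhang, R. (2025). On computing and the complexity of computing higher-order $U$-statistics, exactly. arXiv preprint.
- Curticapean, R., Dell, H. and Marx, D. (2017). Homomorphisms are a good basis for counting small subgraphs. *STOC*.
- Fomin, F., Lokshtanov, D., Panolan, F. and Saurabh, S. (2016). Efficient computation of representative families with applications in parameterized and exact algorithms. *J. ACM* 63.
- Fulkerson, D. and Gross, O. (1965). Incidence matrices and interval graphs. *Pacific J. Math.* 15.
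- Higham, N. (2002). *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM.
- Jerrum, M. and Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *J. ACM* 29.
- Kaski, P., Koivisto, M. and Korhonen, J. (2012). Fast monotone summation over disjoint sets. arXiv:1208.0554.
- Komarath, B., Pandey, A. and Rahul, C. S. (2020). Graph homomorphism polynomials: algorithms and complexity. arXiv:2011.04778.
- Liu, N., Li, C., Gu, Y. and Liu, L. (2026). Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. arXiv:2607.04743.
- Lokshtanov, D., Saurabh, S. and Zehavi, M. (2021). Efficient computation of representative weight functions with applications to parameterized counting. *SODA*.
- Lovász, L. (1967). Operations with structures. *Acta Math. Acad. Sci. Hungar.* 18.
- Monien, B. (1985). How to find long paths efficiently. *Ann. Discrete Math.* 25.
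- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Scott, A. and Sorkin, G. (2007). Linear-programming design and analysis of fast algorithms for Max 2-CSP. *Discrete Optim.* 4.
- Valiant, L. (1977). Graph-theoretic arguments in low-level complexity. *MFCS*.

# SUPPLEMENTARY MATERIAL

## A Proof of Theorem 1

We eliminate the indices one at a time and sort the partial tuples into boundedly many classes. The invariant is that a class which can avoid a few forbidden values weighs at most a constant times the injective tuples avoiding those values. Lemma 2 preserves this under products, and Lemma 3 preserves it while reducing the number of classes. Chordality makes the resulting class labels local.

### A.1 Preparatory Materials

Put $\rho=m^m$ and $L=(3m^2)^m$. Let $D\subseteq[m]$ be nonempty, and let $w$ be a nonnegative weight on $[n]^D$. A *family on $D$* is a subset of $[n]^D$.

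A set $Z\subseteq[n]$ is *small* for $D$ if $|Z|\le m-|D|$. A tuple is *$Z$-free* if it is injective and has no entry in $Z$. Write $P[Z]$ for the set of $Z$-free tuples of a family $P$. We say that $P$ *survives* $Z$ if $P[Z]\neq\emptyset$.

**Definition 2.** A family $P$ is *$c$-dominated by* a family $Q$ if $w(P)\le c\,w(Q[Z])$ for every small $Z$ that $P$ survives. A *witness set* for $P$ is a set of injective tuples of $P$ that survives every small $Z$ that $P$ survives.

The left side of the inequality includes the non-injective tuples of $P$.

**Lemma 1** (Monien, 1985). *From a list of $N$ injective tuples on $D$, a witness set of size at most $\rho$ can be extracted in time $O(N+1)$.*

*Proof.* Build a tree of subsets of $[n]$ with root $\emptyset$. At a node $Y$, select a $Y$-free tuple $z$ from the list if there is one. If $z$ exists and $|Y|<m-|D|$, create the children $Y\cup\{e\}$ for $e\in\mathsf{set}(z)$. The tree has at most $(|D|+1)^{m-|D|}\le\rho$ nodes. Return the selected tuples.

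Suppose the list survives a small $Z$. At any node $Y\subseteq Z$, a tuple is selected. Either it is $Z$-free, or one of its entries leads to a child contained in $Z$. Descending from the root therefore reaches a selected $Z$-free tuple. $\square$

**Lemma 2.** *Let $D_1,D_2$ be disjoint, and give $[n]^{D_1\cup D_2}$ the product weight. For $i=1,2$, let $P_i$ be a family on $D_i$ that is $c_i$-dominated by $Q_i$ and has witness set $R_i$. Then $P_1\times P_2$ is $c_1c_2$-dominated by $Q_1\times Q_2$, and the injective tuples of $R_1\times R_2$ form a witness set for it.*

*Proof.* Let $Z$ be small for $D_1\cup D_2$, and let $(z_1,z_2)\in P_1\times P_2$ be $Z$-free. The set $Z_1=Z\cup\mathsf{set}(z_2)$ is small for $D_1$, and $z_1$ is $Z_1$-free. Hence $w(P_1)\le c_1w(Q_1[Z_1])$.

For any $Z_1$-free tuple $y$ on $D_1$, the set $Z_y=Z\cup\mathsf{set}(y)$ is small for $D_2$, and $z_2$ is $Z_y$-free. Hence $w(P_2)\le c_2w(Q_2[Z_y])$. Therefore
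$$w(P_1)w(P_2)\le c_1c_2\sum_{y\in Q_1[Z_1]}w(y)\,w(Q_2[Z_y])\le c_1c_2\,w\big((Q_1\times Q_2)[Z]\big).$$
For the witnesses, choose $y\in R_1[Z_1]$ and then $y'\in R_2[Z_y]$. The tuple $(y,y')$ is $Z$-free. $\square$

**Lemma 3.** *Let $(P_a)_{a\in I}$ be disjoint families on $D$, given by their weights and by witness sets $R_a$ of size at most $\rho$. Put*
$$f(Z)=\sum_{a:\ P_a\text{ survives }Z}w(P_a).$$
*In time $O(|I|+n)$ one can assign a label in $[L]$ to every family that contains an injective tuple, with the following property. If $P^\ell$ is the union of the families with label $\ell$, then*
$$w(P^\ell)\le8\rho f(Z)\quad\text{for every small $Z$ that $P^\ell$ survives.}$$
*It suffices to compute all weights and their sums to within a factor of two.*

*Proof.* Put $r=|D|$ and $s=m-r$. For small $Y$, define
$$F(Y)=\sum_aw(P_a)\,|R_a[Y]|.$$
Let the *load* $\lambda_Y(e)$ be the part of this sum contributed by witnesses that contain the value $e$. Then
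$$f(Y)\le F(Y)\le\rho f(Y),\qquad\sum_e\lambda_Y(e)=rF(Y).$$

Build a tree with root $\emptyset$. At a node $Y$ with $|Y|<s$, let $H(Y)$ consist of the $8rs$ values outside $Y$ with the largest computed loads, or of all values outside $Y$ if there are fewer. Create the children $Y\cup\{e\}$ for $e\in H(Y)$. The tree has at most $(8rs+1)^s\le L$ nodes.

A value $e\notin Y\cup H(Y)$ has true load at most four times that of each member of $H(Y)$. Hence
$$\lambda_Y(e)\le\frac{4rF(Y)}{8rs}=\frac{F(Y)}{2s}.$$
Given a small $Z$, descend from the root through subsets of $Z$ for as long as possible, ending at a node $Y_Z$. Either $Y_Z=Z$, or $H(Y_Z)$ is disjoint from $Z$. In both cases,
$$F(Z)\ge F(Y_Z)-\sum_{e\in Z\setminus Y_Z}\lambda_{Y_Z}(e)\ge\tfrac12F(Y_Z).$$

Use the nodes as labels. Among the nodes $Y$ that $P_a$ survives, assign to $P_a$ one with the smallest computed $F(Y)$. Survival can be tested on $R_a$, and the root is always a candidate.

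Suppose the class $P^Y$ survives $Z$. Then some $P_a$ with label $Y$ survives $Z$, and hence survives $Y_Z$. The choice of label gives $F(Y)\le4F(Y_Z)$. Every family with label $Y$ survives $Y$, so
$$w(P^Y)\le f(Y)\le F(Y)\le4F(Y_Z)\le8F(Z)\le8\rho f(Z).$$
Each node takes time $O(|I|+n)$. $\square$

### A.2 Proof of Theorem 1

**Step 1: the elimination forest.** Order the indices so that the set $S_v$ of later neighbors of each $v$ is a clique. Then $B_v=S_v\cup\{v\}$ is a clique, so $|B_v|\le\operatorname{tw}(G)+1$.

If $S_v\ne\emptyset$, call $\min S_v$ the parent of $v$. Otherwise $v$ is a root. For a child $c$ of $v$ we have $S_c\subseteq B_v$. Let $D_v$ consist of $v$ and its descendants. By induction, $B_u\subseteq D_v\cup S_v$ for all $u\in D_v$.

Each $A_k$ is a clique, so it lies in $B_v$ for $v=\min A_k$. Let $w_v$ be the product of the $|T_k|$ with $\min A_k=v$, so that $w(x)=\prod_vw_v(x[B_v])$. Given $b\in[n]^{S_v}$, assign to $z\in[n]^{D_v}$ the weight $\prod_{u\in D_v}w_u$ evaluated at $(b,z)$.

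**Step 2: the classes.** Treating children before parents, we construct for each $v$ and $b$ disjoint families $P_v(b,\ell)$ on $D_v$, for $\ell\in[L]$, with three properties:

1. They cover all injective tuples on $D_v$.
2. Each is $\kappa_v$-dominated by $[n]^{D_v}$, where $\kappa_v=(8\rho)^{|D_v|}L^{|D_v|-1}$.
3. The weight of each, and a witness set of size at most $\rho$, are stored.

Suppose $v$ has $d\ge0$ children. For each $i\in[n]$ and each choice $(\ell_c)$ of labels for the children, form the *atom*
$$\{i\}\times\prod_cP_c\big((b,i)[S_c],\ell_c\big).$$
These $nL^d$ atoms are disjoint and cover the injective tuples on $D_v$. The weight of an atom is $w_v(b,i)$ times the weights of its child classes.

A singleton is $1$-dominated by itself. So Lemma 2 shows that the atom is $(\prod_c\kappa_c)$-dominated by $Q_i=\{z\in[n]^{D_v}:z_v=i\}$. Lemmas 2 and 1 give it a witness set of size at most $\rho$ in constant time.

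Apply Lemma 3 to the atoms, and let $P_v(b,\ell)$ be the resulting classes. Only atoms without injective tuples are left unlabelled, so property 1 holds. Each $Q_i$ is used by $L^d$ atoms, so
$$f(Z)\le L^d\Big(\prod_c\kappa_c\Big)\,w\big([n]^{D_v}[Z]\big).$$
Since $8\rho L^d\prod_c\kappa_c=\kappa_v$, property 2 follows. For property 3, add the weights of the atoms in a class, and apply Lemma 1 to the union of their witness sets.

Each pair $(v,b)$ takes time $O(n)$. The total is $O(n^{\operatorname{tw}(G)+1})$.

**Step 3: the cells.** Fix $\boldsymbol\ell=(\ell_v)\in[L]^m$. For each $v$, define a mask on $B_v$. It equals one at $x[B_v]$ exactly when, for $b=x[S_v]$, the atom indexed by $x_v$ and $(\ell_c)$ received the label $\ell_v$. Let $\Omega_{\boldsymbol\ell}$ be the cell of these $m$ masks. Induction from the leaves shows that
$$x\in\Omega_{\boldsymbol\ell}\iff x[D_v]\in P_v(x[S_v],\ell_v)\ \text{ for every }v.$$
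So the cells are disjoint and cover all injective tuples.

Each cell lies in the product $P^*$ of the classes chosen at the roots. Keep the cell only if $P^*$ contains an injective tuple, which the witness sets decide. In that case, Lemma 2 with $Z=\emptyset$ gives
$$w(P^*)\le\Big(\prod_{v\text{ root}}\kappa_v\Big)\mathbb U^+.$$
With $j$ roots there are at most $L^j$ such products. The kept cells are disjoint, so their total weight is at most $(8\rho L)^m\mathbb U^+=C_m\mathbb U^+$. Their number is at most $L^m\le C_m$.

**Step 4: rounding.** Computed values affect the construction only through the comparisons in Lemma 3, which tolerate a factor of two. All weights, loads and values $F(Y)$ are built from nonnegative numbers by addition and multiplication. With pairwise summation, each of their terms is rounded $O(\log n)$ times. They are therefore within a factor of two of the truth once $\varepsilon\log n$ is small enough. $\square$

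## B Proof of Theorem 3

We place the points and lines of an affine plane on an induced cycle. Avoiding heavy collisions will force the cells to decompose a nonsingular matrix into rank-one terms.

**The tensors.** Let $u,y,v,z_1,\dots,z_s$, with $s\ge1$, be an induced cycle of $G$. By Bertrand's postulate, choose a prime $q$ with $\frac12\sqrt{n/2m}\le q\le\sqrt{n/2m}$. The affine plane over $\mathbb F_q$ has $q^2$ points and $q^2+q$ lines. Each line has $q$ points, and two distinct points lie on exactly one line. Number the lines, and identify each line with its number.

Restrict the indices to subsets of $[n]$ as follows. The indices $u$ and $v$ both range over one set representing the points. Each of $y,z_1,\dots,z_s$ ranges over its own copy of the lines. Every other index has a single value of its own. These sets can be taken disjoint, because $2mq^2\le n$.

Let $t>1$, and put the following functions on the edges of the cycle:

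- On $uy$ and $vy$, a point $\alpha$ and a line $\lambda$ have weight $t^{\lambda}\mathbf 1[\alpha\in\lambda]$.
- On $uz_s$ and $vz_1$, they have weight $t^{-\lambda}\mathbf 1[\alpha\in\lambda]$.
- On $z_iz_{i+1}$, the weight is the indicator that the two lines agree.

Every edge lies in some $A_k$. So these functions and the range restrictions can be absorbed into the tensors $T_k$.

The tuples of nonzero weight are the tuples $x(\alpha,\alpha',\lambda,\lambda')$ with $x_u=\alpha$, $x_v=\alpha'$, $x_y=\lambda$, all $x_{z_i}=\lambda'$, and $\alpha,\alpha'\in\lambda\cap\lambda'$. Such a tuple has weight $t^{2(\lambda-\lambda')}$. It is injective exactly when $\alpha\ne\alpha'$, and then $\lambda=\lambda'$. Hence $\mathbb U^+=q^2(q^2-1)$.

Choose $t$ with $t^2>c\,\mathbb U^+$. Then no cell of a $c$-splitting contains one of these tuples with $\lambda>\lambda'$.

**The cells.** A clique meets the induced cycle in at most one vertex or edge. On the tuples above, the indicator of a cell therefore has the form
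$$g_1(\alpha,\lambda)\,g_2(\alpha',\lambda)\,g_3(\alpha,\lambda')\,g_4(\alpha',\lambda'),\qquad g_i\in\{0,1\}.\tag{3}$$
Say that the cell *marks* an incident pair $(\alpha,\lambda)$ if it contains $x(\alpha,\alpha,\lambda,\lambda)$. If it marked both $(\alpha,\lambda)$ and $(\alpha,\lambda')$ with $\lambda>\lambda'$, then by (3) it would contain $x(\alpha,\alpha,\lambda,\lambda')$, which is forbidden. So each cell marks at most one pair at each point.

If the splitting has $R$ cells, at most $Rq^2$ pairs are marked. Some line $\lambda$ thus has at least $q-R$ unmarked points. On these points, consider the matrix
$$(\alpha,\alpha')\longmapsto\sum_{j=1}^R\mathbf 1\big[x(\alpha,\alpha',\lambda,\lambda)\in\Omega_j\big].$$
It is one off the diagonal, because the cells partition the injective tuples of nonzero weight. It is zero on the diagonal, because the points are unmarked. Such a matrix is nonsingular whenever its order is at least two.

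By (3), the matrix has rank at most $R$. Hence $R\ge q-R$ or $q-R\le1$. In either case $R\ge q/2=\Omega(\sqrt n)$. $\square$

## C Proof of Theorem 4

We first compute $M$. We then break a subtraction-free circuit into products of three kinds, remove two kinds by restriction, and bound the number of the third by a rank.

### C.1 The Value of $M$

The set $C=\{a_1,a_2,b_1,b_2,p\}$ is a clique. Ordering the indices as $u',v',q,u,v$, followed by $C$, shows that $G$ is chordal. Merging $u$ with $v$ creates a clique of size six, so $M\ge5$.

Fix $\pi\in\Pi^G$, and write $\bar\imath$ for the block containing $i$. Call the five blocks that meet $C$ *core blocks*. It suffices to eliminate vertices of degree at most five from $G/\pi$ until we reach at most six vertices, or seven that do not form a clique.

First eliminate the blocks contained in $\{u',v'\}$. They have degree at most two, and the only edge this can add is $\bar u\bar v$. The remaining non-core blocks are among $\bar u,\bar v,\bar q$. We use the following observation and its mirror image.

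$(*)$ Suppose $\bar u,\bar v$ are distinct non-core blocks and $q\notin\bar v$. Then $\bar v\subseteq\{v,u'\}$, so its neighbors are among the blocks of $b_1,b_2,p,v',u$. It is therefore non-adjacent to at least one of $\bar a_1,\bar a_2$.

**Case 1: $\bar q$ is a core block or equals $\bar u$ or $\bar v$.** At most seven vertices remain. If there are seven, $(*)$ or its mirror image supplies a non-edge.

**Case 2: $\bar q\subseteq\{q,u',v'\}$.** Then $\bar q$ is not adjacent to $\bar p$, so we are done unless eight vertices remain. Assume they do.

If $\bar q=\{q,u',v'\}$, then $\bar u$ and $\bar v$ are non-adjacent and have degree four. Eliminating both leaves six vertices.

Otherwise, by symmetry, assume $v'\notin\bar q$. The neighbors of $\bar q$ are then among $\bar a_1,\bar a_2,\bar b_1,\bar b_2,\bar u$. Eliminating $\bar q$ leaves seven vertices and adds no edge at $\bar v$, so $(*)$ supplies a non-edge.

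Hence $M=5$.

### C.2 Decomposing a Circuit

Identify each monomial of $\mathbb U$ with its injective tuple $x$.

**Lemma 4.** *If a subtraction-free circuit of size $S$ computes $\mathbb U$, then $\mathbb U$ is a sum of at most $S$ nonzero terms $f_1f_2f_3$ with the following properties.*

1. *For each term, the five tensors are divided into three parts, with $T_i$ in part $i$ for $i=1,2,3$.*
2. *The polynomial $f_i$ has nonnegative coefficients. Each of its monomials consists of one entry from each tensor of part $i$.*
3. *An index that occurs in two different parts is* fixed*: it has the same value in all monomials of the term.*

*Proof.* A parse tree is obtained by starting at the output and following one input of each addition gate and both inputs of each multiplication gate. The output is the sum, over parse trees, of the products of their leaves. Delete the gates that compute zero or do not affect the output.

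Nothing cancels, so each parse tree yields a positive multiple of a monomial of $\mathbb U$. In particular, it has exactly one leaf from each tensor. Exchanging the subtrees below a gate shows that all monomials computed at that gate involve the same tensors.

Call a multiplication gate *central* if each of its two inputs involves exactly one of $T_1,T_2,T_3$. Every parse tree contains exactly one central gate, exactly once. The parse trees through a given central gate sum to a product of three polynomials: its two inputs, and the sum over the possible remainders of the tree. This gives properties 1 and 2.

Any product of monomials of $f_1,f_2,f_3$ is a monomial of $\mathbb U$. Its three pieces must therefore agree on every shared index. Since the pieces can be chosen independently, property 3 follows. $\square$

### C.3 The Lower Bound

In every term of Lemma 4, all five indices of $C$ are fixed, at distinct values. Choose an injective assignment $\beta$ to $C$ that is used by the fewest terms, say $\sigma$ of them. Then
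$$S\ge n(n-1)(n-2)(n-3)(n-4)\,\sigma.$$
Let $N=\lfloor(n-5)/2\rfloor$, and assume $N\ge16$. It suffices to prove that $\sigma>N^{3/2}/12$. Suppose otherwise.

Take disjoint $N$-element sets $X,Y\subseteq[n]$ that avoid the values of $\beta$. Compare the coefficients of the monomials with $x[C]=\beta$, with $x_u,x_v\in X$, and with $x_{u'},x_{v'},x_q\in Y$. This gives
$$\mathbf 1[x_u\ne x_v]\cdot\mathbf 1[x_{u'},x_{v'},x_q\text{ distinct}]=\sum_{j=1}^{\sigma}R_j(x_u,x_v,x_{u'},x_{v'},x_q),\tag{4}$$
where $R_j$ is the coefficient function of the $j$th term.

The index $u$ is fixed unless $T_4$ is in part 1, and $v$ is fixed unless $T_5$ is in part 2. The nine possible placements of $T_4$ and $T_5$ fall into three types.

- **Type I:** $T_4$ is not in part 1 and $T_5$ is not in part 2. Then $x_u$ and $x_v$ are both fixed. Their values are distinct, because the term contains only monomials of $\mathbb U$.
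- **Type II:** $T_4,T_5$ are both in part 1, or both in part 2. Then one of $x_u,x_v$ is fixed, and $T_3$ is alone in its part. So $R_j$ is a function $\theta_j(x_q)$ times a function of the other four values.
- **Type III:** the remaining three placements. Here $T_4$ and $T_5$ lie in different parts. For every $h:Y\to\mathbb R$, the sum $\sum_{x_q}h(x_q)R_j$ has the form $\phi(x_u,x_{u'})\,\psi(x_v,x_{v'})$.

**Removing type I.** Choose a uniformly random subset $X'\subseteq X$ of size $\lfloor\sqrt N\rfloor$. A type I term has both its fixed values in $X'$ with probability at most $1/N$. A type II term has its fixed value in $X'$ with probability at most $1/\sqrt N$. By Markov's inequality, for some choice of $X'$ this happens to at most $\sqrt N/4$ terms of type I and at most $N/4$ terms of type II.

For each of those type I terms, delete one of its two values from $X'$. The remaining set $X''$ has size at least $\sqrt N/2\ge2$. Restrict $x_u,x_v$ to $X''$. All type I terms now vanish, and at most $N/4$ type II terms remain.

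**Removing type II.** Consider the functions $h:Y\to\mathbb R$ orthogonal to the constant function and to the $\theta_j$ of all remaining type II terms. They form a space of dimension at least $3N/4-1$. This space contains an $h$ with at least $3N/4-1$ nonzero values.

Multiply (4) by $h(x_q)$ and sum over $x_q$. The type II terms vanish.

**Comparing ranks.** View the resulting identity as a matrix with rows $(x_u,x_{u'})$ and columns $(x_v,x_{v'})$. Only type III terms remain on the right, so that side has rank at most $\sigma$.

The left side is the Kronecker product $(J-I)\otimes H$. Here $J-I$ is the all-ones matrix minus the identity on $X''$, which is nonsingular. Since $\sum_yh(y)=0$, we have $H(y,y')=-h(y)-h(y')$ for $y\ne y'$, and $H(y,y)=0$. Thus
$$H=2\operatorname{diag}(h)-h\mathbf 1^{\top}-\mathbf 1h^{\top},\qquad \operatorname{rank}H\ge\frac{3N}4-3\ge\frac N2.$$
The left side therefore has rank at least $N^{3/2}/4>\sigma$, a contradiction.

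Hence $\sigma>N^{3/2}/12$, and $S=\Omega(n^{13/2})$. $\square$
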